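# Optimal Transport is Exponentially Harder than Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that optimal transport from a Gaussian can be intractable for targets on which flow matching is easy. We construct distributions on $\mathbb R^d$, specified by a Boolean function $f$, that have an efficient denoiser at every noise level and an exact one-step generator. For random $f$, any generator that approximates the target at a transport cost within a factor $1+\kappa$ of optimal must evaluate $f$ at $2^{\Omega(d)}$ points, where $\kappa>0$ is an absolute constant. Assuming only that one-way functions exist, we give targets of the same kind on which no polynomial-size network approximates the Brenier map, or the entropic map, appreciably better than the zero function. For Gaussian sources on function spaces, one-way permutations rule out even polynomial approximation factors for the cost. Our bounds cover conditional optimal transport and do not depend on how a model is trained.

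## 1 Introduction

Flow-based generative models turn noise into data by integrating a learned velocity field. The coupling of noise and data used in training determines which field is learned. The independent coupling gives standard flow matching (Lipman et al., 2023), while the optimal transport coupling gives straight paths of least energy. Kerrigan et al. (2024) extended the second option to conditional generation and to function spaces. They proved a Benamou–Brenier theorem for conditional optimal transport (COT) and proposed regressing on the velocity of the COT geodesic. As they note, the optimal plan must in practice be replaced by minibatch plans, which may be suboptimal.

Much subsequent work tries to close this gap. It rests on a basic question: *if a distribution has an efficient flow matching model, does it have an efficient transport that is approximately optimal?* We show that the answer is no, even at constant accuracy. Our contributions are the following.

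1. In Section 4, we construct *masked targets*, for which flow matching is computationally easy at all times.
2. In Section 5, we prove that near-optimal transport from a standard Gaussian to such a target requires $2^{\Omega(d)}$ queries. This bound is unconditional. It covers minibatch methods and methods that refine a pretrained model through queries.
3. In Section 6, we prove that if one-way functions exist, then the Brenier map, the initial Benamou–Brenier velocity and the entropic map can be unpredictable for polynomial-size networks. Unlimited data and training time do not help.
4. In Section 7, we treat other sources. In function space, efficient transport can cost an arbitrary polynomial factor more than the optimum. Between two easy distributions, $W_2$ is NP-hard to approximate within any constant.

## 2 Related Work

**Learning Optimal Flows.** Minibatch couplings were brought to flow matching by Pooladian et al. (2023) and Tong et al. (2024), and to conditional problems by Kerrigan et al. (2024) and Chemseddine et al. (2024). Other approaches retrain a flow iteratively (Liu et al., 2023) or learn a Schrödinger bridge (De Bortoli et al., 2021). Boïté et al. (2026) prove consistency as the batch size grows, and Chambolle and Hertrich (2026) characterize the limit points of reflow with minibatches. Khrulkov et al. (2023) observed that the diffusion map is often numerically close to optimal, although the two maps differ in general (Lavenant and Santambrogio, 2022).

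**Lower Bounds.** Statistical lower bounds for transport (Hütter and Rigollet, 2021; Niles-Weed and Rigollet, 2022; Balakrishnan, 2026) concern targets known only through samples. Semi-discrete transport is #P-hard at exponentially small error (Taşkesen et al., 2023). We know of no earlier lower bound at constant accuracy for targets that come with an efficient flow model.

The closest work is that of Gupta et al. (2024), who prove that posterior sampling can be hard when diffusion sampling is easy. We borrow their idea of placing a seed $s$ at a coarse scale and $f(s)$ at a fine scale. In their setting, a measurement hands $f(s)$ to the algorithm. Our algorithms receive pure noise, so the hardness has to come from optimality itself. For this we combine ideas from the random energy model (Derrida, 1981), soft covering (Wyner, 1975; Han and Verdú, 1993) and planting (Achlioptas and Coja-Oghlan, 2008). A similar passage from planting to inversion appears in cryptography (Kalai et al., 2017).

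## 3 Background and Notation

We write $\gamma_d$ for the standard Gaussian measure, $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, and $\|\cdot\|$ for the $L^2$ norm of a random vector. The cube $\{\pm1\}^l$ is a group under the coordinatewise product $\odot$, and we identify it with $\mathbb F_2^l$. The number of entries $-1$ in $w$ is $\mathrm{wt}(w)$. For a subgroup $\mathcal C$, let $\mathcal C^\perp$ consist of the sets $J$ with $\prod_{i\in J}w_i=1$ for all $w\in\mathcal C$. The letter $\sigma$ always denotes a uniform sign vector. All estimates are for sufficiently large instances.

### 3.1 Flows and Optimal Plans

Let $(U_0,U_1)$ couple a source $\eta$ and a target $\nu$, and let $U_t=(1-t)U_0+tU_1$. The flow matching loss is minimized by
$$v_t(u)=\frac{\mathbb E[U_1\mid U_t=u]-u}{1-t}.\tag{1}$$
Observing $U_t$ amounts to observing $U_0+\alpha U_1$, where $\alpha=t/(1-t)$. The source is $\gamma_d$ unless stated otherwise.

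For $\varepsilon\ge0$, let $\pi_\varepsilon$ be the coupling that maximizes $\mathbb E\langle U_0,U_1\rangle-\varepsilon\,\mathrm{KL}(\pi\,\|\,\eta\otimes\nu)$, and put $T_\varepsilon(u)=\mathbb E_{\pi_\varepsilon}[U_1\mid U_0=u]$. Then $T_0$ is the Brenier map, and (1) under $\pi_0$ is the Benamou–Brenier velocity. For $\varepsilon>0$, $\pi_\varepsilon$ is the endpoint law of a Schrödinger bridge and $T_\varepsilon$ is the entropic map.

We use semi-discrete duality in the following form (Peyré and Cuturi, 2019, Chapter 5). If $\nu$ is uniform on a finite set, the convex function
$$\psi\mapsto\mathbb E\Big[\varepsilon\ln\sum_u e^{(\langle U_0,u\rangle-\psi(u))/\varepsilon}\Big]+\int\psi\,d\nu\tag{2}$$
has a minimizer, and every minimizer satisfies $\pi_\varepsilon(u\mid U_0)\propto e^{(\langle U_0,u\rangle-\psi(u))/\varepsilon}$. For $\varepsilon=0$, such expressions are read as maxima and maximizers.

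A *conditional target* is a family $(\nu^y)$ with $y\sim\mu$. Its COT plan from $\mu\otimes\gamma_d$ consists of the optimal plans for the individual $\nu^y$ (Hosseini et al., 2025). Lower bounds that hold for most $y$ are therefore lower bounds for COT.

### 3.2 Computation

**Definition 1 (Tractable Targets).** A family of targets is *tractable* for a Gaussian source if there is a randomized algorithm with the following property. Its input is a description of $\nu$, a time $t\in[0,1)$, an accuracy $\zeta$, and $U_t$ drawn under the independent coupling. In time polynomial in the instance size and $1/\zeta$, it returns $U_1'$ such that $(U_t,U_1')$ is within total variation $\zeta$ of $(U_t,U_1)$.

We call this algorithm a *denoiser* and allow it elementary real arithmetic. For targets of polynomial radius, averaging its outputs gives the flow matching velocity (1) to $L^2$ error $\zeta$, in time polynomial in the instance size, $1/\zeta$ and $1/(1-t)$.

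A *circuit* is a randomized Boolean circuit that reads polynomially many bits of each input coordinate. Polynomial-size circuits simulate finite-precision networks of polynomial size, also when these are run through polynomially many solver steps.

A polynomial-time function on $k$ bits is *one-way* if polynomial-size circuits invert it on a uniform input with probability $k^{-\omega(1)}$. It is *exponentially hard* if this probability is at most $2^{-\beta k}$ for some fixed $\beta>0$. If one-way functions exist, then so do polynomial-time generators of any polynomial stretch whose output such circuits distinguish from uniform with advantage $k^{-\omega(1)}$ (Håstad et al., 1999).

## 4 Masked Targets

Our targets have a *seed* part and a *payload* part. The payload consists of $n$ blocks of length $b$, and we set $m=nb$. The lengths $k,k',b$ below are at most polynomial in $n$.

**Definition 2 (Masked Target).** Let $\mathcal C\subset\{\pm1\}^b$ be a subgroup of size $\mathrm{poly}(n)$. Let $e:\{\pm1\}^k\to\{\pm1\}^{k'}$ be an injective homomorphism that acts separately on blocks of $O(\log n)$ bits. For $A\ge1$ and $f:\{\pm1\}^k\to\{\pm1\}^m$, the masked target $\nu_f$ is the law of
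$$U_1=(A\,e(s),\,p),\qquad p=f(s)\odot w,$$
where $s\in\{\pm1\}^k$ and $w\in\mathcal C^n$ are independent and uniform. Its dimension is $d=k'+m$.

We require that, for some $\alpha_0>0$,
$$\sum_s e^{-\alpha_0^2A^2\mathrm{wt}(e(s))/2}\le2,\qquad\sum_{\emptyset\ne J\in\mathcal C^\perp}\alpha_0^{2|J|}\le\frac1n.\tag{3}$$
Informally, the seed is readable when $\alpha\ge\alpha_0$, and the mask $w$ hides $f(s)$ when $\alpha\le\alpha_0$. A denoiser thus never has to search through the values of $f$.

**Proposition 1 (Masked Targets are Tractable).** *Assume (3). For every $f$:*

*(a) $\nu_f$ has a denoiser that uses $\lceil\zeta^{-2}\rceil$ evaluations of $f$ and $\mathrm{poly}(d)/\zeta^2$ other operations.*

*(b) There is a map pushing $\gamma_d$ exactly to $\nu_f$ that uses one evaluation of $f$ and $\mathrm{poly}(d)$ other operations.*

Symmetry determines much of the optimal plan. Write $U_0=(x,z)$, where $z=(z_1,\dots,z_n)\in(\mathbb R^b)^n$, and set
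$$h(z_j)=\varepsilon\ln\Big(\frac1{|\mathcal C|}\sum_{w\in\mathcal C}e^{\langle z_j,w\rangle/\varepsilon}\Big),\qquad H(z)=\sum_{j=1}^nh(z_j).$$
Note that $|h(z_j)|\le|z_j|_1$. For $c\in\{\pm1\}^m$, let $\Gamma(\cdot\mid c,z)$ be the law on $c\odot\mathcal C^n$ proportional to $e^{\langle z,p\rangle/\varepsilon}$. It is a product over blocks.

**Lemma 1 (Structure of the Optimal Plan).** *The plan $\pi_\varepsilon$ from $\gamma_d$ to $\nu_f$ has these properties.*

*(a) Given $(x,z,s)$, the payload has law $\Gamma(\cdot\mid f(s),z)$.*

*(b) For $r\ge0$, we have $\pi_\varepsilon(s\mid x-r\,e(s),z)\le\pi_\varepsilon(s\mid x,z)$ almost everywhere.*

*(c) For every coupling of $z\sim\gamma_m$ with a uniform seed $s'$,*
$$\mathbb E_{\pi_\varepsilon}\big[A\langle x,e(s)\rangle+H(f(s)\odot z)\big]\ge\mathbb E\,H(f(s')\odot z)-\varepsilon k.$$

Both main proofs use the *planted density*
$$\ell_a(z)=\frac{e^{aH(z)}}{\mathbb E_\sigma e^{aH(\sigma\odot z)}},\qquad a>0.\tag{4}$$
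For every $c$, the measure $\ell_a(c\odot z)\,\gamma_m(dz)$ is a probability measure with independent blocks. The magnitudes of its coordinates have the same joint law as under $\gamma_m$, and only the signs are tilted.

## 5 Hardness of Near-Optimal Cost

We use a weak notion of approximate optimality, which allows errors in both the marginal and the cost.

**Definition 3 (Solver).** A randomized map $U_0\mapsto\hat U$ is a *$\kappa$-solver* for $\nu$ if
$$W_2(\mathrm{law}(\hat U),\nu)\le\kappa\sqrt d\qquad\text{and}\qquad\|\hat U-U_0\|\le W_2(\gamma_d,\nu)+\kappa\sqrt d.$$

Every map within $\kappa\sqrt d$ of the Brenier map in $L^2$ is a $\kappa$-solver. When $A$ is constant, $W_2(\gamma_d,\nu_f)=\Theta(\sqrt d)$, so $\kappa$ measures relative error.

**Theorem 1 (Exponential Lower Bound).**

*(a) There are absolute constants $\kappa>0$ and $A$, and masked targets satisfying (3) with $k=\Theta(d)$ and $d\to\infty$, with the following property. If $f$ is a uniformly random function, then any algorithm making at most $2^{k/2}$ queries to $f$ is a $\kappa$-solver for $\nu_f$ with probability $o(1)$ over $f$.*

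*(b) Suppose an injective, exponentially hard function exists. Then there are $\kappa>0$ and a tractable conditional target with bounded coordinates such that, for all $y$ outside a set of $\mu$-measure $o(1)$, no polynomial-size circuit is a $\kappa$-solver for $\nu^y$.*

Part (a) places no limit on running time, and it counts queries made in training together with those made in sampling. By Proposition 1, it applies to algorithms that use $2^{k/5}$ data points and $2^{k/5}$ calls to the denoiser at accuracy $2^{-k/8}$.

The proof designs a mask for which the choice of seed has two very different uses. Aligning $e(s)$ with $x$ gains $O(k/\alpha_0)$ in correlation. Aligning $f(s)$ with $z$ gains $\Omega(k/\alpha_0^{3/2})$. For small $\alpha_0$ a solver must do the latter, and running it on planted noise then inverts $f$. See Appendix B.

## 6 Unpredictability of the Optimal Map

For the map itself, a weaker assumption gives the largest possible error.

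**Theorem 2 (Optimal Plans are Unpredictable).** *Suppose one-way functions exist. For a sequence $d\to\infty$, there is a tractable conditional target, with $|u|^2=(1+o(1))d$ on its support, that has the following property. Fix $\varepsilon\in[0,1]$ and a polynomial $q$. Uniformly over all $y$ outside a set of $\mu$-measure $o(1)$, all $t\in[0,d^{-1/3}]$ and all circuits $D$ of size at most $q(d)$,*
$$\mathbb E_{\pi^y_\varepsilon}|D(U_t)-U_1|^2\ge(1-o(1))\,d.$$

The circuit may depend arbitrarily on $y$ and $t$. The bound is attained by $D=0$.

**Corollary 1 (Maps and Velocities).** *For this target and all polynomial-size circuits $D$ and $V$:*

*(a) $\mathbb E|D(y,U_0)-T^y_\varepsilon(U_0)|^2\ge(1-o(1))d$ for each $\varepsilon\in[0,1]$.*

*(b) Under the exact COT plan, $\int_0^1\mathbb E|V(t,y,U_t)-(U_1-U_0)|^2\,dt\ge(1-o(1))d^{2/3}$. The Benamou–Brenier velocity makes this loss zero.*

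Part (b) concerns the objective of Kerrigan et al. (2024), with no smoothing and no minibatch error.

To prove Theorem 2 we take $f$ pseudorandom. The main step shows that the joint law of the noise and $f(s)$ under the optimal plan is within relative entropy $O(\log d)$ of a planted law. That law can be sampled from $f(s)$ without knowing $s$. See Appendix C.

## 7 Other Source Measures

A Gaussian source on a function space is necessarily anisotropic, and this permits a much larger gap in cost. Here circuits read and alter polynomially many Karhunen–Loève coefficients and leave the others unchanged.

**Theorem 3 (Function Spaces).** *Let $\eta=\mathcal N(0,\Sigma)$ on a separable Hilbert space, where $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ with $\lambda_k\ge k^{-O(1)}$. Suppose one-way permutations of $\{\pm1\}^k$ exist. For every $R$, there are targets $\nu_k$, tractable for $\eta$, and sets $S_k$ with $\nu_k(S_k)=1$, determined by the signs of $2k$ coefficients, such that the following holds. Every circuit of size $\mathrm{poly}(k)$ whose output $\hat U$ lies in $S_k$ with probability at least $1/2$ satisfies*
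$$\|\hat U-U_0\|^2\ge k^R\,W_2^2(\eta,\nu_k).$$

When the source is itself a data distribution, no cryptographic assumption is needed.

**Theorem 4 (Two Tractable Endpoints).** *For every constant $R$, it is NP-hard to approximate $W_2(\nu_f,\nu_{f'})$ within a factor $R$, for masked targets satisfying (3) with $f$ and $f'$ affine over $\mathbb F_2$.*

## 8 Conclusion

An efficient flow matching model, even together with an exact one-step generator, does not imply that an efficient near-optimal transport exists. Polynomial guarantees for learning optimal or conditionally optimal flows therefore need further assumptions on the target.

**Limitations.** Our targets are worst-case constructions, and we make no claim about natural data or log-concave targets. The constant $\kappa$ is small and has not been optimized. Our denoisers are accurate on the law of $U_t$, as trained models are, rather than at every input. The lower bounds concern optimality and do not rule out fast suboptimal generators.

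## A Proofs: Section 4

Our denoiser is classical importance resampling.

**Lemma 2 (Resampling the Seed).** *Let $s$ be uniform on a finite set, let $U_1=(\varphi(s),p)$, and let $(x,z)=U_0+\alpha U_1$ with $U_0$ an independent standard Gaussian. Write $L(z\mid s)$ for the conditional density of $z$. Suppose that one of the following holds:*

*(i) $\sum_{s'}\exp(-\alpha^2|\varphi(s)-\varphi(s')|^2/8)\le2$ for all $s$.*

*(ii) Some probability density $\bar L$ satisfies $\int L(z\mid s)^2/\bar L(z)\,dz\le4$ for all $s$.*

*Draw $s_1,\dots,s_M$ independently from $\mathbb P(\cdot\mid x)$, and select one with probability proportional to $L(z\mid s_i)$. Its law is within expected total variation $M^{-1/2}$ of $\mathbb P(\cdot\mid x,z)$.*

*Proof.* Since $x$ and $z$ are independent given $s$,
$$\omega(s):=\frac{\mathbb P(s\mid x,z)}{\mathbb P(s\mid x)}=\frac{L(z\mid s)}{L(z\mid x)}.$$
Given $(x,z)$, each $\omega(s_i)$ has mean one. By Jensen's inequality, the seed $s$ is selected with probability
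$$M\,\mathbb P(s\mid x)\,\mathbb E\frac{\omega(s)}{\omega(s)+\sum_{i\ge2}\omega(s_i)}\ge\mathbb P(s\mid x,z)\frac{M}{\omega(s)+M}.$$
The expected error is thus at most $\mathbb E[\omega/(\omega+M)]\le\mathbb E\sqrt\omega/(2\sqrt M)$, under the true law of $(s,x,z)$. It remains to show $\mathbb E\sqrt\omega\le2$.

In case (i), use $\sqrt\omega\le\mathbb P(s\mid x)^{-1/2}\le\sum_{s'}(L(x\mid s')/L(x\mid s))^{1/2}$. Given $s$, the mean of the right side is the sum in (i).

In case (ii), write $\omega=\frac{L(z\mid s)}{\bar L(z)}\cdot\frac{\bar L(z)}{L(z\mid x)}$. The factors have means at most $4$ and $1$, and Cauchy–Schwarz applies. ∎

**Proof of Proposition 1.** *Part (a).* If $\alpha\ge\alpha_0$, the first inequality in (3) gives (i).

If $\alpha\le\alpha_0$, let $\bar L$ be the density of $z$ for a payload uniform on the whole cube. Then
$$\frac{L(z\mid s)}{\bar L(z)}=\prod_{j=1}^n\ \sum_{J\in\mathcal C^\perp}\ \prod_{i\in J}f(s)_{ji}\tanh(\alpha z_{ji}).$$
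Under $\bar L$, the variables $\tanh(\alpha z_{ji})=\mathbb E[p_{ji}\mid z_{ji}]$ are independent and centered. With $g\sim\gamma_1$, their second moment is $\mathbb E[p_{ji}\tanh(\alpha z_{ji})]=\mathbb E\tanh(\alpha^2+\alpha g)\le\alpha^2$. By orthogonality and (3), the integral in (ii) is at most $(1+1/n)^n\le4$.

Apply Lemma 2 with $M=\lceil\zeta^{-2}\rceil$, and then draw $p$ from its posterior given $z$ and the selected seed. Every law involved factors over blocks with polynomially many states.

*Part (b).* Choose $s$ to maximize $\langle x,e(s)\rangle$, and then $p\in f(s)\odot\mathcal C^n$ to maximize $\langle z,p\rangle$. Both problems split into blocks. The maximizers are almost surely unique, and they are uniform because $\gamma_d$ is invariant under sign changes. ∎

**Proof of Lemma 1.** The group $\mathcal C^n$ acts by sign changes on the last $m$ coordinates and preserves both measures. Averaging a minimizer of (2) over this group gives a minimizer $\psi$ that depends only on $s$. This proves (a), and shows that $\pi_\varepsilon(s\mid x,z)\propto e^{\Phi_s/\varepsilon}$ with
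$$\Phi_s=A\langle x,e(s)\rangle+H(f(s)\odot z)-\psi(s).$$

Replacing $x$ by $x-r\,e(s)$ changes $\Phi_s-\Phi_{s'}$ by $-rA\langle e(s),e(s)-e(s')\rangle\le0$. This proves (b).

A Gibbs law on $2^k$ states gives $\Phi$ a mean of at least $\max\Phi-\varepsilon k\ln2$. Hence $\mathbb E\Phi_s\ge\mathbb E\Phi_{s'}-\varepsilon k$, where we take $(s',z)$ independent of $x$. Both seeds are uniform, so the terms in $\psi$ cancel, and $\mathbb E\langle x,e(s')\rangle=0$. This proves (c). ∎

We also record two random coding bounds. The resulting codes are included in the description of a target.

**Lemma 3 (Codes).**

*(a) For integers $l,q\ge1$ and $\rho>0$, some subgroup $\mathcal D\subset\{\pm1\}^l$ has $|\mathcal D|\le2^q$ and $\sum_{\emptyset\ne J\in\mathcal D^\perp}\rho^{|J|}\le2^{-q}(1+\rho)^l$.*

*(b) Some injective homomorphism $e_0:\{\pm1\}^b\to\{\pm1\}^{2b}$ has $\sum_{s\ne\mathbf 1}e^{-2\mathrm{wt}(e_0(s))}\le(2/3)^b$.*

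*Proof.* For (a), generate $\mathcal D$ by $q$ uniform elements. Each nonempty $J$ lies in $\mathcal D^\perp$ with probability $2^{-q}$. For (b), a uniform homomorphism gives the sum a mean of at most $2^b((1+e^{-2})/2)^{2b}\le(2/3)^b$. A sum below one forces injectivity. ∎

## B Proofs: Section 5

**Proposition 2 (Solvers Invert $f$).** *For every $\beta\in(0,1)$ there are constants $\kappa,A$ and masked targets satisfying (3), with $k=\Theta(d)$, such that the following holds. Let $f$ be random, with pairwise independent uniform values. With probability $1-o(1)$ over $f$, every $\kappa$-solver for $\nu_f$ can be used to recover a uniform $s$ from $f(s)$ with probability at least $2^{-\beta k}$. The reduction calls the solver once, runs in polynomial time, and makes no other use of $f$.*

*Proof.* **Step one: the target.** Take $\varepsilon=0$ and a small constant $\alpha_0$ with $4\sqrt{\alpha_0}\le\beta/4$. Set
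$$a=\alpha_0^{3/2},\qquad A=2/\alpha_0,\qquad B=\lceil\alpha_0^{-4}\ln n\rceil,\qquad b=2B.$$
Lemma 3(a) gives $\mathcal D\subset\{\pm1\}^B$ with
$$|\mathcal D|\le2e^{2\alpha_0^4B},\qquad\sum_{\emptyset\ne J\in\mathcal D^\perp}\alpha_0^{4|J|}\le e^{-\alpha_0^4B}\le1/n.$$
Let $\mathcal C=\{w\in\{\pm1\}^b:(w_{2i-1}w_{2i})_{i\le B}\in\mathcal D\}$. The sets in $\mathcal C^\perp$ are the unions of pairs indexed by sets in $\mathcal D^\perp$. So the second inequality in (3) holds.

For a single block $z\sim\gamma_b$, define
$$\Lambda(\tau)=\mathbb E_z\ln\mathbb E_\sigma e^{\tau h(\sigma\odot z)},\qquad I=a\Lambda'(a)-\Lambda(a).$$
Under $\ell_a\gamma_m$, the mean of $H$ is $n\Lambda'(a)$ and the mean of $\ln\ell_a$ is $nI$. As $I$ is an average relative entropy with respect to the uniform law on $\{\pm1\}^b$, we have $I\le b\ln2$.

We claim that $I=\Omega(b)$. Put $r_i=\min(|z_{2i-1}|,|z_{2i}|)$ and $\chi_i=\operatorname{sign}(z_{2i-1}z_{2i})$. Then
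$$h(z)=\max_{g\in\mathcal D}\sum_i|z_{2i-1}+g_iz_{2i}|=\sum_i\max(|z_{2i-1}|,|z_{2i}|)+\max_{g\in\mathcal D}\sum_ig_i\chi_ir_i.$$
The first sum on the right adds a linear term to $\Lambda$, which does not affect $I$. Let $\tilde\Lambda$ be the remainder, and let $\phi(\tau)=\mathbb E\ln\cosh(\tau r_1)$. Bounding a maximum of exponentials below by one term and above by the sum gives
$$B\phi(\tau)\le\tilde\Lambda(\tau)\le B\phi(\tau)+\ln|\mathcal D|\qquad(\tau\ge0).$$
By convexity, $I\ge\frac a2\tilde\Lambda'(a)-\tilde\Lambda(\frac a2)\ge\frac12\tilde\Lambda(a)-\tilde\Lambda(\frac a2)$. Since $\phi(\tau)=\tau^2\mathbb Er_1^2/2+O(\tau^4)$, we obtain
$$I\ge B\big(\alpha_0^3\,\mathbb Er_1^2/8-O(\alpha_0^4)\big)-\ln2,$$
with an absolute implied constant. This proves the claim for small $\alpha_0$. From now on, implied constants may depend on $\alpha_0$.

Let $k$ be the least multiple of $b$ with $k\ln2\ge nI+n$. Then $k=\Theta(m)$, $k\ln2=nI+o(k)$ and $k/b\le2n$. Let $e$ apply $e_0$ to each block of $b$ bits. The first sum in (3) is at most $(1+(2/3)^b)^{2n}\le2$. The dimension is $d=2k+m=\Theta(k)$.

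**Step two: the optimal value.** Draw $s$ uniformly, and draw $z'$ from $\ell_a(f(s)\odot z')\,\gamma_m(dz')$. Then $\mathbb EH(f(s)\odot z')=n\Lambda'(a)$, and $z'$ has density
$$F(z)=2^{-k}\sum_s\ell_a(f(s)\odot z)$$
with respect to $\gamma_m$. For every $z$ we have $\mathbb E_fF(z)=1$.

Split each summand according to whether it exceeds $e^{nI+n/2}$. By pairwise independence, the parts below this level contribute variance at most $2^{-k}e^{nI+n/2}\le e^{-n/2}$. Under $\ell_a\gamma_m$, the variable $\ln\ell_a$ is a sum of $n$ independent terms bounded by $2a|z_j|_1$. By Chebyshev's inequality, the parts above the level have total integral $O(b^2/n)$. Hence $\mathbb E_f\int|F-1|\,d\gamma_m=o(1)$.

With probability $1-o(1)$ over $f$, we can therefore couple $z'$ with $z\sim\gamma_m$ so that $\mathbb P(z\ne z')=o(1)$. Fix such an $f$. Both $|z|_1$ and $|z'|_1$ have $L^2$ norm at most $m$, so replacing $z'$ by $z$ changes the mean of $H$ by $o(k)$. Lemma 1(a,c) gives
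$$\mathbb E_{\pi_0}\langle U_0,U_1\rangle\ge n\Lambda'(a)-o(k).\tag{5}$$

**Step three: a solver aligns $f(s)$ with $z$.** Run a $\kappa$-solver, with $\kappa\le1/2$, on $U_0=(x,z)\sim\gamma_d$. Let $U^*$ be a point of $\operatorname{supp}\nu_f$ nearest to its output $\hat U$, and let $s^*$ be the seed of $U^*$. Then
$$\|\hat U-U^*\|\le\kappa\sqrt d,\qquad\|U^*-U_0\|^2\le W_2^2(\gamma_d,\nu_f)+O(\kappa k).$$
All points of the support have the same norm. So (5) gives $\mathbb E\langle U_0,U^*\rangle\ge n\Lambda'(a)-O(\kappa k)-o(k)$.

On the other hand, $\langle U_0,U^*\rangle\le A|x|_1+H(f(s^*)\odot z)$, and $A\,\mathbb E|x|_1\le4k/\alpha_0$. The denominator in (4) is invariant under sign changes, so
$$\mathbb E\ln\ell_a(f(s^*)\odot z)=a\,\mathbb EH(f(s^*)\odot z)-n\Lambda(a)\ge k\ln2-4\sqrt{\alpha_0}\,k-O(\kappa k)-o(k).\tag{6}$$

**Step four: inversion.** Given $c=f(s)$, draw $x\sim\gamma_{2k}$ and draw $z$ from $\ell_a(c\odot z)\,\gamma_m(dz)$. This takes polynomial time because $2^b=\mathrm{poly}(n)$. Run the solver on $(x,z)$. Take the signs of the first $2k$ output coordinates, flip each independently with probability $\kappa$, and apply $e^{-1}$ if possible. Let $R(s\mid\hat U)$ be the probability that this returns $s$.

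The success probability can be written as an expectation over $U_0\sim\gamma_d$:
$$2^{-k}\,\mathbb E\sum_s\ell_a(f(s)\odot z)R(s\mid\hat U)\ \ge\ 2^{-k}\,\mathbb E\big[\ell_a(f(s^*)\odot z)R(s^*\mid\hat U)\big].$$
Before flipping, at most $|\hat U-U^*|^2$ of the signs differ from $e(s^*)$. Therefore
$$\mathbb E\ln R(s^*\mid\hat U)\ge-\kappa^2d\ln(1/\kappa)+2k\ln(1-\kappa)\ge-O(\kappa k).$$
By Jensen's inequality and (6), the success probability is at least $\exp(-(\beta/4+O(\kappa)+o(1))k)$. For small $\kappa$ this exceeds $2\cdot2^{-\beta k}$. If the solver is a circuit, its rounded input can be sampled to total variation $2^{-2k}$ with polynomially many bits of precision. ∎

**Proof of Theorem 1.** *Part (a).* Apply Proposition 2 with $\beta=1/4$. For random $f$, an algorithm that is given $f(s)$ and makes $Q$ queries finds $s$ with probability at most $(Q+1)2^{-k}$. Indeed, until it queries $s$, its run can be coupled to a run that is independent of $s$.

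If our algorithm is a $\kappa$-solver with probability $\rho$ over $f$, it follows that $(\rho-o(1))2^{-k/4}\le(2^{k/2}+1)2^{-k}$. Thus $\rho=o(1)$.

*Part (b).* Let $G$ be injective with hardness exponent $\beta$. Let $y$ be a uniformly random affine map over $\mathbb F_2$ from the output space of $G$ to $\{\pm1\}^m$, and set $\nu^y=\nu_{y\circ G}$. This family is tractable by Proposition 1, and the values of $y\circ G$ are pairwise independent and uniform.

Apply Proposition 2 with $\beta/2$. For all but $o(1)$ of the $y$, a small circuit that is a $\kappa$-solver recovers $s$ from $y(G(s))$, and hence from $G(s)$, with probability at least $2^{-\beta k/2}$. This contradicts the hardness of $G$. ∎

## C Proofs: Section 6

### C.1 The Target

For $k\le n$, take
$$b=\lceil\ln^4n\rceil,\qquad e=\mathrm{id},\qquad A=b,\qquad\alpha_0=b^{-1/2}.\tag{7}$$
Take $\mathcal C$ from Lemma 3(a) with $\rho=1/b$ and $3n\le2^q<6n$, and put $N=|\mathcal C|$. The two sums in (3) are at most $(1+e^{-b/2})^k$ and $e/(3n)$, so (3) holds.

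In this appendix, $k$ is even and $n=k^4$. Then $d$ and $|U_1|^2$ are both $(1+o(1))m$. Let $G:\{\pm1\}^k\to\{\pm1\}^{2m}$ apply a pseudorandom generator to the first half of its input and append the second half. Its output is pseudorandom.

Each value $G_i$ of $G$ has probability $\rho_i\in[2^{-k},2^{-k/2}]$. Hence
$$\theta_i:=\sqrt{2\ln(1/\rho_i)}\in[0.83\sqrt k,\ 1.18\sqrt k].$$
We write $\theta=\theta_i$ when $G(s)=G_i$. Let $y:\{\pm1\}^{2m}\to\{\pm1\}^m$ be a uniform affine map, and set $f=y\circ G$ and $\nu^y=\nu_f$. This target is tractable.

### C.2 Fluctuations of $H$

For a block $z_j$, let $\bar h(z_j)=\mathbb E_\sigma h(\sigma\odot z_j)$, and let $v=\mathbb E_{\gamma_b}(h-\bar h)^2$. Define
$$\xi(z)=\frac1{\sqrt{nv}}\sum_j(h-\bar h)(z_j),\qquad\Psi_z(\tau)=\ln\mathbb E_\sigma e^{\tau\xi(\sigma\odot z)}.$$
For $a=\tau/\sqrt{nv}$ we have $\ell_a(z)=\exp(\tau\xi(z)-\Psi_z(\tau))$.

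**Lemma 4 (Tails).** *We have $v\ge1$, and hence $|\xi(z)|\le2|z|_1/\sqrt n$. Moreover, there is a set $\mathcal G$, invariant under sign changes and with $\gamma_m(\mathcal G^c)=n^{-\omega(1)}$, such that for $z\in\mathcal G$ and $0\le\tau\le2\sqrt k$,*
$$\Psi_z(\tau)\le\tau^2/2+1,\qquad\mathbb P_\sigma\big(\xi(\sigma\odot z)\ge\tau-2/\sqrt k\big)\ge e^{-\tau^2/2}/n.$$

*Proof.* First let $\varepsilon=0$. Nazarov's inequality (Chernozhukov et al., 2017) implies that the maximum of $N$ centered, jointly Gaussian variables of variance $b$ has density at most $(\sqrt{2\ln N}+2)/\sqrt b$. A density bounded by $K$ has variance at least $1/(12K^2)$. So $h$ has standard deviation $\Omega(\ln^{3/2}n)$.

The function $\bar h$ is sublinear, and $\bar h(z_j)\le\sqrt{2\ln N}\,|z_j|$ by the sub-Gaussian maximal inequality. It is thus $\sqrt{2\ln N}$-Lipschitz, and the Gaussian Poincaré inequality bounds its variance by $2\ln N$. Passing to $\varepsilon\in(0,1]$ changes $h-\bar h$ by at most $\ln N$. Hence $\sqrt v\ge\Omega(\ln^{3/2}n)-O(\ln n)\ge1$.

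Next, $v\Psi_z''(0)$ is an average of $n$ independent terms of mean $v$, the $j$th of which lies in $[0,|z_j|_1^2]$. Let
$$\mathcal G=\{z:\ |z_j|_1\le2b\text{ for all }j,\ \ |\Psi_z''(0)-1|\le b^3/\sqrt n\}.$$
Gaussian concentration gives $\mathbb P(|z_j|_1>2b)\le e^{-b/2}$. Together with Hoeffding's inequality for the terms truncated at $4b^2$, this yields $\gamma_m(\mathcal G^c)=n^{-\omega(1)}$.

Fix $z\in\mathcal G$. Then $\xi(\sigma\odot z)$ is a sum of independent centered variables bounded by $4b/\sqrt n$, so $|\Psi_z'''|\le(8b/\sqrt n)\Psi_z''$. As $n=k^4$, on $[0,2\sqrt k]$ we get
$$\Psi_z''=1+o(1/k),\qquad\Psi_z'(\tau)=\tau+o(k^{-1/2}),\qquad\Psi_z(\tau)=\tau^2/2+o(1).$$

Tilt the law of $\sigma$ by $e^{\tau\xi}$. By the Berry–Esseen theorem, whose error here is $O(b/\sqrt n)$, the event $|\xi-\Psi_z'(\tau)|\le k^{-1/2}$ has tilted probability at least $1/(2\sqrt k)$. Its original probability is therefore at least
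$$\frac1{2\sqrt k}\exp\big(\Psi_z(\tau)-\tau\Psi_z'(\tau)-2\big)\ge e^{-\tau^2/2}/n.\qquad∎$$

### C.3 The Optimal Plan is Nearly Planted

**Lemma 5 (Optimal Alignment).** *For all $y$ outside a set of measure $o(1)$, the map $y$ is surjective, it is injective on the range of $G$, and*
$$\mathbb E_{\pi_\varepsilon}\big[\theta-\xi(f(s)\odot z)\big]\le33\ln n/\sqrt k.$$

*Proof.* The first two properties fail with probability at most $2^{-m}+2^{2k-m}$. Put $\theta_i'=\theta_i-31\ln n/\sqrt k$. Lemma 4 with $\tau=\theta_i-30\ln n/\sqrt k$ shows that, for $z\in\mathcal G$,
$$q_i(z):=\mathbb P_\sigma\big(\xi(\sigma\odot z)\ge\theta_i'\big)\ge n^{20}\rho_i.$$
Define $F_i(z)=\mathbf 1\{\xi(y(G_i)\odot z)\ge\theta'_i\}/q_i(z)$ on $\mathcal G$, and $F_i=1$ elsewhere. By sign invariance, $F_i$ is a probability density with respect to $\gamma_m$.

Let $F=\sum_i\rho_iF_i$. The vectors $y(G_i)$ are pairwise independent and uniform. So for $z\in\mathcal G$,
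$$\mathbb E_yF(z)=1,\qquad\operatorname{Var}_yF(z)\le\sum_i\rho_i^2/q_i(z)\le n^{-20}.$$
By Markov's inequality, $\int|F-1|\,d\gamma_m\le n^{-9}$ for all but a fraction $1/n$ of the $y$.

Fix such a $y$. Draw a uniform $s'$, draw $z'$ from $F_i\gamma_m$ where $G(s')=G_i$, and couple $z'$ maximally with $z\sim\gamma_m$. Outside an event of probability $2n^{-9}$ we have $\xi(f(s')\odot z)\ge\theta'_i$. On that event we use $|\xi|\le2|z|_1/\sqrt n$ and Cauchy–Schwarz. This gives
$$\mathbb E\,\xi(f(s')\odot z)\ge\mathbb E\theta-32\ln n/\sqrt k.$$

Now apply Lemma 1(c). The terms in $\bar h$ do not depend on the coupling, and $\mathbb E\langle x,s\rangle\le k$. So passing to $\pi_\varepsilon$ lowers the mean of $\xi$ by at most $(A+1)k/\sqrt n=o(k^{-1/2})$. ∎

Fix $y$ as in Lemma 5 and $t\le d^{-1/3}$. Then $\alpha=t/(1-t)$ satisfies $\alpha Ak=o(1)$. Under $\pi_\varepsilon$, put $c=f(s)$ and $x'=x+\alpha As$, so that
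$$U_t=(1-t)(x',\,z+\alpha p).$$
Let $P$ be the law of $(c,x',z,p)$. Note that $c$ determines $\theta$.

Define a second law $Q$ with the same marginal for $c$. Given $c$, let $\tau=\lceil\theta\rceil$ and draw $x'\sim\gamma_k$. Independently, draw $z$ from $e^{\tau\xi(c\odot z)-\Psi_z(\tau)}\gamma_m(dz)$, and then $p\sim\Gamma(\cdot\mid c,z)$.

**Lemma 6 (Planting).** $\mathrm{KL}(P\,\|\,Q)\le40\ln n$.

*Proof.* By Lemma 1(a), $p$ has the same conditional law under $P$ and $Q$, so we may omit it. Under $P$, the density of $(x',z)$ given $c$, relative to $\gamma_d$, is
$$e^{\theta^2/2}\sum_{s:f(s)=c}\pi_\varepsilon(s\mid x'-\alpha As,z)\,e^{\alpha A\langle x',s\rangle-\alpha^2A^2k/2}\ \le\ e^{\theta^2/2+\alpha A|x'|_1}.$$
The inequality uses Lemma 1(b) and $\sum_s\pi_\varepsilon(s\mid x',z)=1$.

Lemma 4 gives $\Psi_z(\tau)\le\tau^2/2+1+\tau r(z)$ for all $z$, where $r(z)=\mathbf 1_{\mathcal G^c}(z)\,2|z|_1/\sqrt n$. Also, $\theta^2/2+\tau^2/2\le\tau\theta+1/2$. The relative entropy $K_c$ of the two conditional laws therefore satisfies
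$$0\le\frac{K_c}\tau\le\mathbb E_P\Big[\theta-\xi(c\odot z)+r(z)+\frac{3/2+\alpha A|x'|_1}{\tau}\ \Big|\ c\Big].$$
Average over $c$. Under $P$ we have $z\sim\gamma_m$, so $\mathbb Er=n^{-\omega(1)}$. Moreover $\alpha A\,\mathbb E|x'|_1=o(1)$. By Lemma 5, $\mathbb E[K_c/\tau]\le(33\ln n+O(1))/\sqrt k$. The claim follows since $\tau\le1.2\sqrt k$. ∎

### C.4 The Reduction

**Proof of Theorem 2.** Suppose the theorem fails. Then for some $\delta\in(0,1)$ and infinitely many $k$, there are $y$ and $t$ as above and a polynomial-size circuit $D$ with $\mathbb E|D(U_t)-U_1|^2\le(1-\delta)m$. We use the following test on $c\in\{\pm1\}^m$.

1. Choose an integer $\tau\in[1,2\sqrt k]$ uniformly.
2. Sample $(x',z,p)$ as in the definition of $Q$, using this $\tau$.
3. Let $g$ be the last $m$ coordinates of $D((1-t)(x',z+\alpha p))$. Accept if $\langle g,p\rangle>\sqrt{\delta m/2}\,|g|$.

**Step one: the test is efficient.** Hard-wire $t$ and $v$, and let $a=\tau/\sqrt{nv}$. In each block, draw Gaussian magnitudes. Then propose uniform signs until one is accepted, using the acceptance probability $\exp(a(h(c_j\odot z_j)-|z_j|_1))$. This is at least $1/2$ whenever $|z_j|_1\le2b$. Evaluating $h$ and sampling $\Gamma$ involve $N\le6n$ states per block. With polynomial precision and $n$ proposals per block, the total error is $n^{-\omega(1)}$.

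**Step two: the test often accepts $f(s)$.** Let $\cos$ denote the cosine of the angle between $g$ and $p$, taken to be zero if $g=0$. Since $|g-p|^2\ge m(1-\cos_+^2)$, we have $\mathbb E_P\cos_+^2\ge\delta$. So the acceptance event $E$ has $P(E)\ge\delta/2$.

Data processing gives $P(E)\ln(1/Q(E))\le\mathrm{KL}(P\|Q)+\ln2$. The test chooses $\tau=\lceil\theta\rceil$ with probability at least $1/(2\sqrt k)$. By Lemma 6, it accepts $c=f(s)$ with probability at least $n^{-82/\delta}$.

**Step three: the test rarely accepts a uniform $c$.** Let $\lambda$ be the law under which $z\sim\gamma_m$ and $p$ is independent and uniform on $\{\pm1\}^m$. In the test, $|z|_1\le2m$ except with probability $e^{-m/2}$. On this event, $\ell_a\le e^{4am}=e^{o(m)}$. Each $p$ arises from only $N^n=e^{o(m)}$ values of $c$. So on this event, the law of $(z,p)$ has density at most $e^{o(m)}$ with respect to $\lambda$.

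If $(z,p)\sim\lambda$, the law of $(z+\alpha p,p)$ has a density with respect to $\lambda$ whose second moment is $e^{\alpha^2m}=e^{o(m)}$. When the input of $D$ is independent of $p$, Hoeffding's inequality bounds the acceptance probability by $e^{-\delta m/4}$. By Cauchy–Schwarz, the test accepts with probability at most $e^{-m/2}+e^{-\delta m/8+o(m)}$.

Since $y$ is surjective, it maps uniform strings to uniform strings. Applying $y$ and then the test thus distinguishes $G(s)$ from uniform with inverse polynomial advantage, a contradiction. ∎

**Proof of Corollary 1.** *Part (a).* For $\varepsilon=0$, take $t=0$ in Theorem 2. For $\varepsilon>0$, the Jacobian of $T_\varepsilon$ is $\operatorname{Cov}(U_1\mid U_0)/\varepsilon$. Gaussian integration by parts and the maximal inequality give
$$\mathbb E|U_1-T_\varepsilon(U_0)|^2=\varepsilon\,\mathbb E\langle U_0,U_1\rangle\le|U_1|\sqrt{2\ln(2^kN^n)}=o(d).$$
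The claim follows from Theorem 2 and the triangle inequality.

*Part (b).* Apply Theorem 2 to $D(u)=u+(1-t)V(t,y,u)$ and integrate over $t\le d^{-1/3}$. For $t<1$, monotonicity of $T_0$ makes $u\mapsto(1-t)u+tT_0(u)$ injective. Hence $v_t(U_t)=U_1-U_0$ almost surely. ∎

## D Proofs: Section 7

**Proof of Theorem 3.** We use whitened Karhunen–Loève coefficients, which are independent standard Gaussians under $\eta$. Let $z$ denote coefficients $1,\dots,k$, and let $x$ denote coefficients $M+1,\dots,M+k$, where $M\ge k$.

Let $f$ be a one-way permutation. Under $\nu_k$, set $x=ks$ and $z_i=f(s)_i|g_i|$, with $s$ uniform and $g\sim\gamma_k$ independent. The other coefficients remain independent standard Gaussians. Let $S_k=\{\operatorname{sign}z=f(\operatorname{sign}x)\}$.

*Tractability.* If $\alpha\ge k^{-1/2}$, the sum in Lemma 2(i) is at most $(1+e^{-k/2})^k\le2$. If $\alpha\le k^{-1/2}$, take $\bar L=\mathcal N(0,(1+\alpha^2)I)$. Writing $\Phi$ for the normal distribution function,
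$$\frac{L(z\mid s)}{\bar L(z)}=\prod_i2\Phi\Big(\frac{f(s)_i\,\alpha z_i}{\sqrt{1+\alpha^2}}\Big).$$
The function $2\Phi(r)-1$ is odd and bounded by $|r|$. So the integral in Lemma 2(ii) is at most $(1+\alpha^2)^k\le4$. Given $s$, the posterior is a product of Gaussians and truncated Gaussians.

*The optimal cost.* Keep $z$, and replace $x$ by $k\,f^{-1}(\operatorname{sign}z)$. This transports $\eta$ to $\nu_k$. Hence
$$W_2^2(\eta,\nu_k)\le2k^3\lambda_M\le2k^3\operatorname{Tr}(\Sigma)/M.$$

*The cost of a circuit.* If $\hat U=(\hat x,\hat z,\dots)$ lies in $S_k$ and $\operatorname{sign}\hat z=\operatorname{sign}z$, then the circuit has inverted $f$ at the uniform point $\operatorname{sign}z$. This has probability $o(1)$. Also, $\min_i|z_i|\ge1/(8k)$ with probability at least $9/10$.

So with probability at least $1/3$, the circuit changes the sign of some $z_i$ with $|z_i|\ge1/(8k)$. Its cost is then at least $\lambda_k/(192k^2)$. Taking $M$ to be a sufficiently large power of $k$ completes the proof. ∎

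**Proof of Theorem 4.** Given $M\in\mathbb F_2^{q\times k}$ and $\tau\in\mathbb F_2^q$, it is NP-hard to approximate $\Delta=\min_s\mathrm{wt}(Ms+\tau)$ within any constant factor (Arora et al., 1997). We may assume $\Delta\ge1$. We use the fact that transport between cosets of a code computes their distance, as in Khot and Naor (2006).

Take the parameters (7) with $n=qr$, where $r=\mathrm{poly}(k,q)$ is large enough that $r\ge A^2k$. Since $|\mathcal C|<2^b$, some $g\in\{\pm1\}^b$ of weight one lies outside $\mathcal C$. For each $i\le q$, let $f(s)$ have $r$ blocks equal to $g$ if $(Ms)_i=1$, and equal to $\mathbf 1$ otherwise. Define $f'$ in the same way from $Ms+\tau$.

A point of $\operatorname{supp}\nu_f$ and a point of $\operatorname{supp}\nu_{f'}$ lie in different cosets of $\mathcal C$ in at least $r\Delta$ blocks. Conversely, shifting the seed by a minimizer in the definition of $\Delta$, while keeping the mask, is a coupling of cost at most $4A^2k+4r\Delta$. Therefore
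$$4r\Delta\le W_2^2(\nu_f,\nu_{f'})\le8r\Delta,$$
and a constant-factor approximation of $W_2$ gives one of $\Delta$. ∎
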